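\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cc}{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}

\begin{document}

\title{A short proof of discrete input-to-state stability for linear hyperbolic balance laws with boundary disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weldegiyorgis and Banda gave three matrix conditions on a diagonal weight under which an upwind splitting scheme for linear hyperbolic balance laws is input-to-state stable (ISS) with respect to boundary disturbances. A short proof of their theorem is presented, with the same constants. The cells of the left-moving components are numbered in reverse, after which the Lyapunov estimate is one chain of four inequalities, one for each hypothesis. The CFL condition is understood to cover the two ghost-cell speeds used by the scheme, and an example shows that the theorem fails otherwise. The same chain shows that, on fine meshes satisfying this CFL condition, the Lyapunov conditions for the differential equation already imply discrete ISS.
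\end{abstract}

\section{Introduction}\label{sec:intro}

Let $W=(W^+,W^-)$, with values in $\mathbb{R}^m\times\mathbb{R}^{k-m}$, solve the system of balance laws
\begin{equation}\label{eq:pde}
\partial_tW+\Lambda(x)\partial_xW+\Pi(x)W=0,\qquad x\in[0,l],\quad t\ge0,
\end{equation}
with $W(\cdot,0)=W_0$. Here $\Lambda=\diag\{\Lambda^+,-\Lambda^-\}$, the matrices $\Lambda^\pm$ are diagonal with positive diagonal entries, and $\Pi$ is a real $k\times k$ matrix. The incoming values are determined by the outgoing values and a disturbance $b(t)\in\mathbb{R}^k$:
\begin{equation}\label{eq:bc}
\begin{bmatrix}W^+(0,t)\\W^-(l,t)\end{bmatrix}
=K\begin{bmatrix}W^+(l,t)\\W^-(0,t)\end{bmatrix}+Mb(t).
\end{equation}
The constant matrices $K$ and $M\neq0$ are otherwise arbitrary. The compatibility condition asks that \eqref{eq:bc} hold at $t=0$ without the disturbance term.

Such systems describe small perturbations of flows in channels, pipes and transmission lines. Weighted $L^2$-norms are the usual Lyapunov functions for them \cite{BC,CBA}, and they also yield input-to-state stability (ISS) under measurement errors \cite{TPT}. Discrete versions of these functions were studied for conservation laws in \cite{BH}, for balance laws in \cite{GS,GH,BW}, and in several space dimensions in \cite{HHMT,YY}.

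The main result of Weldegiyorgis and Banda \cite[Theorem 2]{WB} is that an upwind splitting scheme for \eqref{eq:pde}--\eqref{eq:bc} is ISS under a CFL condition and three matrix conditions. Their proof starts from an estimate taken from \cite{BW}. That estimate is written out, for interior disturbances, in \cite{BW2}: the squares are expanded, the cross terms are rewritten by a quadratic identity, and a remainder is absorbed using the CFL condition. Summation by parts in two directions, an expansion of the boundary terms and a discrete Gronwall lemma then complete the proof in \cite{WB}.

The shortest treatment of the transport step that we know is that of Chu, Herty and Kurganov \cite{CHK}, who build on \cite{BH} and consider a problem without boundary disturbances. They bound the square of an upwind average by the average of the squares \cite[(3.19)]{CHK}. They then carry out one summation for positive speeds and another for negative speeds, and combine the resulting boundary terms for a $2\times2$ feedback \cite[Sections 3, 4.2 and 4.3]{CHK}.

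Our aim is a shorter and self-contained proof of the theorem in \cite{WB}. We use the convexity bound just mentioned, together with the reflection $x\mapsto l-x$ of the left-moving components. This reflection is a familiar device for systems without a source term (see, for instance, \cite{BC,CBA}), but it makes a source term non-local. The point of the present proof is that this costs nothing for a splitting scheme. The source step is a contraction and can be discarded first, and the norm that remains is unchanged by the renumbering. There is then only one direction of transport, and the feedback acts as one more link between neighbouring cells. Neither the expansion of the scheme nor the distinction between the two families is needed in the estimate. The bound on $\Delta t$ required to iterate it follows from the hypotheses.

Section \ref{sec:prelim} contains the notation, a boundary inequality and the continuous result. The scheme, the main theorem and its proof are in Section \ref{sec:discrete}. Section \ref{sec:appl} gives two examples and a corollary, and Section \ref{sec:concl} concludes.

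\section{Preliminaries and the continuous estimate}\label{sec:prelim}

For symmetric matrices, $A\succeq B$ and $A\succ B$ mean that $A-B$ is positive semi-definite and positive definite, respectively. We write $|v|$ for the Euclidean norm and $|v|_A^2=v^\top Av$. The latter expression is linear and monotone in $A$.

The following form of Young's inequality, also used in \cite{WB}, is the only auxiliary result we need.

\begin{Lem}\label{lem:bd}
Let $\xi>0$, $\Din\succeq0$ and $\Dout\succeq(1+\xi)K^\top\Din K$. Let $\nu$ be the largest eigenvalue of $M^\top\Din M$. Then, for all $u,b\in\mathbb{R}^k$,
\[
|Ku+Mb|^2_{\Din}\le|u|^2_{\Dout}+\nu\left(1+\tfrac1\xi\right)|b|^2 .
\]
\end{Lem}

\begin{proof}
We have $|y+z|^2_{\Din}\le(1+\xi)|y|^2_{\Din}+(1+\frac1\xi)|z|^2_{\Din}$, because the two sides differ by $\frac1\xi|\xi y-z|^2_{\Din}$. Take $y=Ku$ and $z=Mb$.
\end{proof}

For completeness we include the continuous result \cite[Theorem 1]{WB}. Its proof is the standard energy argument \cite{BC} and is not used in Section \ref{sec:discrete}. A \emph{regular} solution is one that is continuous in time with values in $H^1(0,l)$ and continuously differentiable with values in $L^2(0,l)$. An \emph{$L^2$-solution} is a limit of regular solutions, with the states converging in $L^2(0,l)$ and the disturbances in $\mathbb{R}^k$, both locally uniformly in time.

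\begin{Thm}[Continuous stability]\label{thm:cont}
Let $\Lambda$ be of class $C^1$, let $\Pi$ and $b$ be continuous, and let $\xi>0$. Let $P=\diag\{P^+,P^-\}\succ0$ be a diagonal weight of class $C^1$, and put
\[
\Din=\diag\{(\Lambda^+P^+)(0),(\Lambda^-P^-)(l)\},\qquad
\Dout=\diag\{(\Lambda^+P^+)(l),(\Lambda^-P^-)(0)\}.
\]
Assume that $S:=-(\Lambda P)'+\Pi^\top P+P\Pi\succ0$ on $[0,l]$ and that $\Dout\succeq(1+\xi)K^\top\Din K$. By compactness, choose $\eta,\zeta,\beta>0$ with $S\succeq\eta P$ and $\zeta I\preceq P\preceq\beta I$ on $[0,l]$. Let $\nu$ be as in Lemma \ref{lem:bd}. Then $\LL(t)=\int_0^l|W|_P^2\,dx$ satisfies
\begin{equation}\label{eq:contLyap}
\LL'(t)\le-\eta\LL(t)+\nu\left(1+\tfrac1\xi\right)|b(t)|^2
\end{equation}
for regular solutions, and the integrated form of \eqref{eq:contLyap} for $L^2$-solutions. In both cases,
\[
\|W(\cdot,t)\|^2_{L^2}\le\frac\beta\zeta e^{-\eta t}\|W_0\|^2_{L^2}
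+\frac{\nu}{\zeta\eta}\left(1+\tfrac1\xi\right)\sup_{0\le s\le t}|b(s)|^2 .
\]
\end{Thm}

\begin{proof}
A regular solution satisfies $\partial_t|W|_P^2+\partial_x(W^\top\Lambda PW)=-|W|_S^2$. Let $u=(W^+(l,t),W^-(0,t))$. Integration in $x$ and \eqref{eq:bc} give $\LL'\le-\eta\LL+|Ku+Mb|^2_{\Din}-|u|^2_{\Dout}$, so \eqref{eq:contLyap} follows from Lemma \ref{lem:bd}. Multiply it by $e^{\eta t}$, integrate in time and use $\zeta I\preceq P\preceq\beta I$. The integrated inequalities pass to the limit.
\end{proof}

\section{Discretisation and stability of the disturbed system}\label{sec:discrete}

Let $\Delta x=l/J$, $x_j=(j+\frac12)\Delta x$, $t^n=n\Delta t$ and $r=\Delta t/\Delta x$. For $j=0,\dots,J-1$, the scheme of \cite{WB} consists of an upwind step
\begin{equation}\label{eq:upwind}
\begin{aligned}
\widetilde W_j^{+,n}&=W_j^{+,n}-r\Lambda^+_{j-1}\big(W_j^{+,n}-W_{j-1}^{+,n}\big),\\
\widetilde W_j^{-,n}&=W_j^{-,n}+r\Lambda^-_{j+1}\big(W_{j+1}^{-,n}-W_j^{-,n}\big),
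\end{aligned}
\end{equation}
followed by a source step
\begin{equation}\label{eq:source}
W_j^{n+1}=R_j\widetilde W_j^n,\qquad R_j=I-\Delta t\,\Pi_j .
\end{equation}
The $\Lambda_j^\pm$ are positive definite diagonal matrices, including the ghost-cell speeds $\Lambda^+_{-1}$ and $\Lambda^-_J$. The ghost values of the state are
\begin{equation}\label{eq:dbc}
\begin{bmatrix}W_{-1}^{+,n}\\W_J^{-,n}\end{bmatrix}
=K\begin{bmatrix}W_{J-1}^{+,n}\\W_0^{-,n}\end{bmatrix}+Mb^n,\qquad n\ge0.
\end{equation}
The compatibility condition is the case $b^0=0$. The CFL condition bounds the speeds that occur in \eqref{eq:upwind}:
\begin{equation}\label{eq:cfl}
r\Lambda^+_{j-1}\preceq I,\qquad r\Lambda^-_{j+1}\preceq I,\qquad j=0,\dots,J-1.
\end{equation}

Let $P_j=\diag\{P_j^+,P_j^-\}\succ0$, $j=0,\dots,J-1$, be diagonal weights. Let $P_J^+,P_{-1}^-\succeq0$ be diagonal ghost weights; condition \textbf{C3} below would force this sign in any case. Set
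\[
\LL^n=\Delta x\sum_{j=0}^{J-1}|W_j^n|^2_{P_j},\qquad
\|W^n\|^2=\Delta x\sum_{j=0}^{J-1}|W_j^n|^2 .
\]

\begin{Def}[\cite{WB}]
The function $\LL^n$ is a \emph{discrete ISS-Lyapunov function} if, for some $\eta,\xi,\nu>0$, all solutions of \eqref{eq:upwind}--\eqref{eq:dbc} satisfy
\begin{equation}\label{eq:lyap}
\frac{\LL^{n+1}-\LL^n}{\Delta t}\le-\eta\LL^n+\nu\left(1+\tfrac1\xi\right)\max_{0\le s\le n}|b^s|^2 .
\end{equation}
The zero state is \emph{discrete ISS} if, for some $\eta,\xi,C_1,C_2>0$, all solutions satisfy
\begin{equation}\label{eq:iss}
\|W^{n+1}\|^2\le C_1e^{-\eta t^{n+1}}\|W^0\|^2+\frac{C_2}{\eta}\left(1+\tfrac1\xi\right)\max_{0\le s\le n}|b^s|^2 .
\end{equation}
\end{Def}

We can now state the main theorem, with the constants obtained in the proof in \cite{WB}.

\begin{Thm}[Discrete stability, {\cite[Theorem 2]{WB}}]\label{thm:main}
Let $\xi>0$. Assume the CFL condition \eqref{eq:cfl} and, for $j=0,\dots,J-1$,
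\begin{itemize}
\item[\textbf{C1.}] $\Theta_j=\diag\{\Theta_j^+,\Theta_j^-\}:=\dfrac1{\Delta x}\diag\big\{\Lambda^+_{j-1}P_j^+-\Lambda_j^+P^+_{j+1},\ \Lambda^-_{j+1}P_j^--\Lambda_j^-P^-_{j-1}\big\}\succ0$;
\item[\textbf{C2.}] $P_j\Pi_j+\Pi_j^\top P_j-\Delta t\,\Pi_j^\top P_j\Pi_j\succeq0$;
\item[\textbf{C3.}] $\Dout\succeq(1+\xi)K^\top\Din K$, where now
\[
\Din=\diag\{\Lambda^+_{-1}P_0^+,\Lambda^-_JP^-_{J-1}\},\qquad
\Dout=\diag\{\Lambda^+_{J-1}P_J^+,\Lambda^-_0P^-_{-1}\}.
\]
\end{itemize}
Let $\eta>0$ be the smallest diagonal entry of the matrices $P_j^{-1}\Theta_j$. Let $\zeta$ and $\beta$ be the smallest and largest diagonal entries of $P_0,\dots,P_{J-1}$, and let $\nu$ be the largest eigenvalue of $M^\top\Din M$. Then \eqref{eq:lyap} and \eqref{eq:iss} hold for all initial data, all disturbances and all $n\ge0$, with $C_1=\beta/\zeta$ and $C_2=\nu/\zeta$.
\end{Thm}

\begin{proof}
Fix $n$ and put $g^n=\nu(1+\frac1\xi)|b^n|^2$. Number the cells of $W^-$ from the right: with $j'=J-1-j$, let
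\[
Z_j=\begin{bmatrix}W_j^{+,n}\\W_{j'}^{-,n}\end{bmatrix},\qquad
H_j=\diag\{P_j^+,P_{j'}^-\},\qquad
A_j=\diag\{\Lambda^+_{j-1},\Lambda^-_{j'+1}\},\qquad F_j=A_jH_j,
\]
and form $\widetilde Z_j$ from $\widetilde W^n$ in the same way. Then \eqref{eq:upwind} and \eqref{eq:dbc} read
\[
\widetilde Z_j=(I-rA_j)Z_j+rA_jZ_{j-1},\qquad Z_{-1}=KZ_{J-1}+Mb^n .
\]
Moreover $F_0=\Din$, $F_J=\Dout$, and $F_j-F_{j+1}=\Delta x\diag\{\Theta_j^+,\Theta_{j'}^-\}\succeq\eta\Delta x\,H_j$. With all sums taken over $j=0,\dots,J-1$, we have $\LL^n=\Delta x\sum|Z_j|^2_{H_j}$ and
\begin{subequations}\label{eq:chain}
\begin{align}
\LL^{n+1}&\le\Delta x\sum|\widetilde Z_j|^2_{H_j}\label{eq:a}\\
&\le\Delta x\sum|Z_j|^2_{H_j-rF_j}+\Delta t\sum|Z_{j-1}|^2_{F_j}\label{eq:b}\\
&\le\Delta x\sum|Z_j|^2_{H_j-rF_j+rF_{j+1}}+\Delta t\,g^n\label{eq:c}\\
&\le(1-\eta\Delta t)\LL^n+\Delta t\,g^n.\label{eq:d}
\end{align}
\end{subequations}
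Line \eqref{eq:a} holds because \textbf{C2} says that $R_j^\top P_jR_j\preceq P_j$. Line \eqref{eq:b} is the convexity of the square in each component, the diagonal entries of $rA_j$ lying in $[0,1]$ by \eqref{eq:cfl}. For \eqref{eq:c}, use \textbf{C3} and Lemma \ref{lem:bd} to bound $|Z_{-1}|^2_{F_0}$ by $|Z_{J-1}|^2_{F_J}+g^n$; the second sum in \eqref{eq:b} is then at most $\sum|Z_j|^2_{F_{j+1}}+g^n$. Line \eqref{eq:d} is the bound on $F_j-F_{j+1}$ given by \textbf{C1}. This proves \eqref{eq:lyap}.

Since $\eta\Delta t\,H_0\preceq r(F_0-F_1)\preceq rF_0\preceq H_0$, we have $0\le1-\eta\Delta t\le e^{-\eta\Delta t}$. Let $G=\max_{s\le n}g^s/\eta$. By \eqref{eq:chain}, $\LL^{s+1}-G\le(1-\eta\Delta t)(\LL^s-G)$ for $s\le n$. Hence
\[
\zeta\|W^{n+1}\|^2\le\LL^{n+1}\le(1-\eta\Delta t)^{n+1}\LL^0+G\le\beta e^{-\eta t^{n+1}}\|W^0\|^2+G,
\]
which is \eqref{eq:iss}.
\end{proof}

\begin{Rk}
\begin{enumerate}
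\item In the new numbering, \textbf{C1} and \textbf{C3} merge into the single condition
\[
F_0\succ F_1\succ\dots\succ F_J\succeq(1+\xi)K^\top F_0K .
\]
In words, the weight carried by the flux decreases along the flow, and the feedback does not restore it.
\item The matrix $\Theta_j$ is the first matrix in \cite[Theorem 2]{WB} with its difference quotients multiplied out. That paper also assumes a finite time horizon, a small disturbance, a block off-diagonal $K$ and a diagonal $M$. None of these is used above.
\item The CFL condition is printed in \cite{WB} as a maximum over the cells $0\le j\le J-1$. This implies \eqref{eq:cfl} whenever the ghost-cell speeds do not exceed that maximum, in particular for constant coefficients. In general the ghost-cell speeds must be included. The first estimate of the proof in \cite{WB} needs them too, and Section \ref{sec:ghost} shows that the statement is false without them.
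\end{enumerate}
\end{Rk}

\section{Applications and examples}\label{sec:appl}

Nothing in this section is needed for the proof of Theorem \ref{thm:main}.

\subsection{Constant speeds and exponential weights}

Let $\Lambda^\pm$ be constant, with smallest diagonal entry $\alpha$. Take $P_j=\diag\{P^+e^{-\mu x_j},P^-e^{\mu x_j}\}$, where $\mu>0$ and $P^\pm\succ0$ are constant and diagonal. Since $x_{j'}=l-x_j$, we get $F_j=e^{-\mu j\Delta x}F_0$. Thus \textbf{C1} holds with
\[
\eta=\alpha\,\frac{1-e^{-\mu\Delta x}}{\Delta x}\ge\alpha\mu e^{-\mu\Delta x},
\]
and \textbf{C3} becomes $e^{-\mu l}F_0\succeq(1+\xi)K^\top F_0K$. For $k=2$, $m=1$ and $K=\left[\begin{smallmatrix}0&\kappa_{12}\\\kappa_{21}&0\end{smallmatrix}\right]$, this reads
\[
(1+\xi)\kappa_{12}^2\le\frac{\Lambda^-P^-}{\Lambda^+P^+},\qquad
(1+\xi)\kappa_{21}^2\le e^{-2\mu l}\,\frac{\Lambda^+P^+}{\Lambda^-P^-}.
\]
These are the bounds on the feedback found in \cite[Section 4]{WB}. Conditions \eqref{eq:cfl} and \textbf{C2} remain to be checked for the given mesh and source term.

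\subsection{The ghost cells in the CFL condition}\label{sec:ghost}

Take $k=2$, $m=1$, $J\ge2$, $r=1$, $K=0$ and $b=0$. Let all weights equal $1$, and let $\Pi_j=\varepsilon I$ with $0<\varepsilon\Delta t<1$. For any $c>1$, choose
\[
\Lambda^+_{-1}=c>\Lambda_0^+=1>\Lambda_1^+>\dots>\Lambda^+_{J-1}>0,\qquad
\Lambda_j^-=\Lambda^+_{J-1-j}.
\]
Then \textbf{C1}--\textbf{C3} hold, and the CFL bound holds in the cells $0,\dots,J-1$. Start from $W_0^{+,0}=1$, with all other values zero. The upwind step gives $\widetilde W_0^{+,0}=1-c$ and $\widetilde W_1^{+,0}=1$, so
\[
\LL^1=(1-\varepsilon\Delta t)^2\big(1+(c-1)^2\big)\LL^0 .
\]
For small $\varepsilon$ this exceeds $\LL^0$, so \eqref{eq:lyap} fails. If $c>2$ and $\varepsilon$ is small, then $W_0^{+,n}=(1-\varepsilon\Delta t)^n(1-c)^n$ is even unbounded.

\subsection{Discrete stability from the continuous conditions}

Theorem \ref{thm:main} imposes separate signs on the transport and source terms, whereas Theorem \ref{thm:cont} only restricts their sum $S$. Lines \eqref{eq:b} and \eqref{eq:c} use neither \textbf{C1} nor \textbf{C2}, and this closes the gap on fine meshes. For other sufficient conditions at both levels, see \cite{GH}.

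\begin{Cc}\label{cor}
Assume the hypotheses of Theorem \ref{thm:cont}, with its constants $\eta,\xi,\nu,\zeta,\beta$, and let $0<\eta'<\eta$. In the scheme take $\Lambda_j^\pm=\Lambda^\pm(x_j)$ and $\Pi_j=\Pi(x_j)$ for $0\le j\le J-1$, with $\Lambda^+_{-1}=\Lambda^+(0)$ and $\Lambda^-_J=\Lambda^-(l)$. For all sufficiently small $\Delta x$ and all $\Delta t$ satisfying \eqref{eq:cfl}, the estimate \eqref{eq:iss} holds with rate $\eta'$, $C_1=4\beta/\zeta$ and $C_2=2\nu/\zeta$.
\end{Cc}

\begin{proof}
Define the discrete weights, including the ghost weights, by
\[
\Lambda^+_{j-1}P_j^+=(\Lambda^+P^+)(x_{j-1/2}),\qquad
\Lambda^-_{j+1}P_j^-=(\Lambda^-P^-)(x_{j+1/2}).
\]
The matrices $\Din$ and $\Dout$ then coincide with those of Theorem \ref{thm:cont}, so \textbf{C3} holds with the same $\xi$ and $\nu$. As $\Delta x\to0$, we have $\Delta t=O(\Delta x)$ by \eqref{eq:cfl}. Also $P_j=P(x_j)+o(1)$ and $\Theta_j=-(\Lambda P)'(x_j)+o(1)$, uniformly in $j$.

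Put $\widehat P_j=P_j-\Delta t\,\Theta_j$. For small $\Delta x$ we obtain $\eta'\Delta t\le1$, $\frac\zeta2I\preceq\widehat P_j\preceq2\beta I$ and
\[
R_j^\top\widehat P_jR_j=P_j-\Delta t\big(S(x_j)+o(1)\big)\preceq(1-\eta'\Delta t)P_j .
\]
Let $\widehat\LL^n=\Delta x\sum|W_j^n|^2_{\widehat P_j}$. The right-hand side of \eqref{eq:c} equals $\widehat\LL^n+\Delta t\,g^n$, so
\[
\widehat\LL^{n+1}\le(1-\eta'\Delta t)\,\Delta x\sum|\widetilde W_j^n|^2_{P_j}\le(1-\eta'\Delta t)\widehat\LL^n+\Delta t\,g^n .
\]
Iterate as at the end of the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The discrete ISS theorem of \cite{WB} has been proved, with its original constants, by one renumbering of the cells and the chain \eqref{eq:chain}. The CFL condition has to include the two ghost-cell speeds. The middle of the chain also transfers the continuous Lyapunov conditions to the scheme on fine meshes.

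The argument relies on diagonal weights and on the upwind step being a convex combination of neighbouring values. It does not cover higher-order schemes that lack this property, and it does not measure the additional decay caused by numerical viscosity.

\end{document}
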